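# A primal-dual interior-point method with polylogarithmic complexity for most rotations of every centered convex quadratic program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Sun and de Sampaio gave the iteration bound $O(n^{\frac{q+1}{2q}}\log\frac n\varepsilon)$ for a primal-dual method for convex quadratic programming. We show that typically no power of $n$ is needed. Take any convex quadratic program with a centered starting point, scaled to be the all-one vector, and rotate its data about that vector. For all but a fraction $\delta$ of the rotations, our deterministic method reaches duality gap $\varepsilon$ after solving $O(\log^{c_0}\frac{n}{\varepsilon\delta})$ Newton systems, where $c_0$ is a large absolute constant. The bound does not depend on the number of constraints or on the conditioning of the data. Combined with a short-step method, the algorithm keeps the known worst-case bound $O(\sqrt n\log\frac n\varepsilon)$, which we do not improve.

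*AMS Mathematics Subject Classification:* 90C51, 90C20, 60B20

*Key words and phrases:* convex quadratic programming, interior-point method, primal-dual, probabilistic analysis

## 1. Introduction

We study the convex quadratic program (QP)

$$\text{(P)}\qquad \min\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\}$$

together with its dual

$$\text{(D)}\qquad \max\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\},$$

where $A$ is $m\times n$. An $\varepsilon$-solution is a triple $(x,y,z)$ that is feasible for both problems and has $x^Tz\le\varepsilon$.

Liu, Sun and de Sampaio [10] carried the search directions of Peng, Roos and Terlaky [14] from linear programming (LP) to QP. Their main theorem gives $O(n^{\frac{q+1}{2q}}\log\frac n\varepsilon)$ Newton steps for $q\ge3$. The best general bound known to us is $O(\sqrt n\log\frac n\varepsilon)$, attained with short steps [13] and in wide neighborhoods [1]. For LP, Lee and Sidford [9] replace $n$ by the rank, up to logarithms. Jiang, Kyng and Zöcklein [8] take only $O(\log\frac n\varepsilon)$ long steps for LP, but each step forms an explicit inverse and runs a coordinate method on it in place of Newton steps.

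Powers of $n$ also remain in the probabilistic analyses of Ye [16] and Anstreicher et al. [2], and in the smoothed analysis of [6]. Mizuno, Todd and Ye [12] anticipated a logarithmic dependence on $n$ by treating a certain subspace as freshly random at each iteration. That argument is heuristic, because the iterates depend on the data.

Our aim is a rigorous polylogarithmic bound that holds for most orientations of every centered QP. The data are arbitrary, and only their position relative to the nonnegative orthant is random. We count every Newton system, including those that reuse a factorization.

The method replaces the central path by a three-parameter family of weighted centers, in the spirit of target following [7]. For suitable parameters the weight is concentrated on the coordinates that are changing between active and inactive, and we prove that all coordinates then move slowly. The probabilistic argument is a Kac–Rice computation, a technique applied to convex problems in [3]. It uses expected determinants of the kind studied in [11], and two orthogonal combinations of primal and dual vectors suggested by vector approximate message passing [15].

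Section 2 states the problem and Section 3 collects technical results. Section 4 describes the distribution of the centers, and Section 5 bounds their velocity. Section 6 contains the algorithm and the main theorem, and Section 7 concludes.

We write $e$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. Products, quotients and functions of vectors are componentwise. The letter $C$ denotes absolute constants that may change from line to line. Arithmetic, including logarithms, is exact.

## 2. Statement of the problem

We make three assumptions.

- **Positive semidefiniteness (PSD).** $Q=Q^T\succeq0$.
- **Centered start (CS).** A feasible triple $(x^0,y^0,z^0)$ with $x^0=z^0=e$ is given.
- **Full rank (FR).** $A$ has rank $m$.

Any point of the central path can be brought to the form (CS) by scaling the variables and the objective.

By a *rotation* we mean an orthogonal matrix $O$ with $Oe=e$. Probabilities refer to Haar measure on this group. The rotated problem has data $(AO^T,\,OQO^T,\,b,\,Oc)$ and satisfies the assumptions with the same starting point. It is a different problem in general, since the orthant is not rotated.

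Let the columns of $B_0$ be an orthonormal basis of $\ker A$, and put
$$H=B_0(I+B_0^TQB_0)^{-1}B_0^T=U\Lambda U^T,$$
with $U$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_i)$, $0\le\lambda_i\le1$. The conditions $Au=0$ and $v-Qu\in\operatorname{range}A^T$ are equivalent to $(I-H)u=Hv$, and they imply $u^Tv\ge0$. Hence

$$(I-H)u-Hv=f\quad\Longrightarrow\quad (u-f)^T(v+f)\ge0. \tag{1}$$

The equality constraints of (P) and (D) are the case $f=0$ of

$$(I-H)(x-e)-H(z-e)=f. \tag{2}$$

A rotation replaces $U$ by $OU$ and keeps $\Lambda$.

Given $\varepsilon,\delta\in(0,\frac12]$, set
$$L=\Big\lceil\max\Big\{L_0,\ \log\frac{8n^3}{\varepsilon\delta}\Big\}\Big\rceil,\qquad K=\exp L,\qquad q=L^6,$$
where $L_0$ is a sufficiently large absolute constant. We write $u\lesssim v$ for $u\le L^Cv$.

Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and define
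$$\psi_\alpha(s)=s+(\log n)\,\chi\big(L^4(s-\alpha)\big).$$
Then $1\le\psi_\alpha'\le q$ and $|\psi_\alpha''|\le CL^9$. For $\pi=(t,\alpha,\beta)$ in the box $\mathcal P=[0,L]\times[-4L,4L]^2$, we replace the usual centering condition by

$$\rho_\pi(x,z):=\psi_\alpha(\log x)+\psi_\beta(\log z)-(\log\mu)e=0,\qquad \log\mu:=\psi_\alpha(0)+\psi_\beta(0)-t. \tag{3}$$

A feasible solution of (3) is called the *$\pi$-center*. For $t=0$ it is the starting point, whatever $\alpha$ and $\beta$ are.

Equation (3) says that every point $(x_i,z_i)$ lies on one strictly decreasing curve $z=Z_\pi(x)$. We call the part of the curve with $\log x\le\alpha$ and $\log z\le\beta$ the *window*. On the window $xz=\mu$. Elsewhere $xz\le\mu$, and $xz\le\mu/n$ once $\log x\ge\alpha+L^{-4}$ or $\log z\ge\beta+L^{-4}$.

Put
$$s=\psi_\alpha'(\log x),\quad s'=\psi_\beta'(\log z),\quad d=\frac{sz}{s'x},\quad D=\operatorname{diag}(d),\quad \xi=\log\frac xz .$$
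On the curve $d_i=-Z_\pi'(x_i)$, and always $|\log d_i+\xi_i|\le\log q$. The Newton systems of the method are

$$A\Delta x=0,\qquad A^T\Delta y+\Delta z-Q\Delta x=0,\qquad s\frac{\Delta x}x+s'\frac{\Delta z}z=\zeta. \tag{4}$$

They differ from the classical ones only in the positive diagonal coefficients and the right-hand side, so they are uniquely solvable.

## 3. Technical results

**Lemma 1.** *If $w_i>0$ and $s_i,s_i'\in[1,q]$, then*
$$\sum_iw_i(u_i^2+v_i^2)\le q\sum_iw_i(s_iu_i+s_i'v_i)^2-2q\sum_iw_iu_iv_i .$$

*Proof.* In each coordinate, $(su+s'v)^2\ge(su+s'v)^2/(ss')\ge(u^2+v^2)/q+2uv$. □

Let $\partial$ denote differentiation with respect to one of $t,\alpha,\beta$. At a solution $(x,z)$ of (2) and (3), define the *tangent* $(X,Y)$ with perturbation $f'$ by

$$(I-H)X-HY=f',\qquad sX/x+s'Y/z=-\partial\rho_\pi(x,z). \tag{5}$$

Here $\|\partial\rho_\pi\|_\infty\le q$. For $f=f'=0$ the tangent is the derivative of the center.

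**Lemma 2.** *Let $\pi\in\mathcal P$ and $\|f\|,\|f'\|\le\frac12$.*

(a) *If $x,z>0$ satisfy (2) and $\|\rho_\pi(x,z)\|_\infty\le\frac12$, then $\frac1{2n^2}\le x_iz_i\exp t\le2n^2$ and $K^{-3}\le x_i,z_i\le K$.*

(b) *Equations (2) and (3) have a unique positive solution. It satisfies $K^{-5}\le d_i\le K^5$ and $\|X\|,\|Y\|\le K^{20}$. The vectors $\log x,\log z,\log d,X/x,Y/z$ are $K^C$-Lipschitz in $(\pi,f,f')$.*

(c) *If $(x,z)$ is strictly feasible and $\|\rho_\pi(x,z)\|_\infty\le K^{-6}$, then each $\log x_i$ and $\log z_i$ is within $1/K$ of its value at the $\pi$-center.*

*Proof.* (a) The bounds on $x_iz_i$ follow from the definition of $\rho_\pi$. By (1), $\frac12(e^Tx+e^Tz)\le x^Tz+n\le3n^3$, which gives the rest.

(b) Uniqueness follows from (1), since $Z_\pi$ is strictly decreasing. Part (a) bounds $d$. After substituting $z=Z_\pi(x)$, the Jacobian of (2) is $I-H+HD$. If $(I-H+HD)u=h$, then (1) gives $u^TDu\le h^T(u+Du)$. So the inverse Jacobian has norm at most $2K^{10}$.

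The set of $(\pi,f)$ admitting a solution is therefore relatively open. It is closed by (a), and it contains the points with $t=0$, $f=0$. This proves existence. The remaining bounds follow from (5) and implicit differentiation.

(c) Let $u,v$ be the differences of the logarithms. The mean value theorem gives $\rho_\pi(x,z)=\tilde su+\tilde s'v$ with coefficients in $[1,q]$. Together with (1) it also gives $\sum w_iu_iv_i\ge0$ for some $w_i\in[K^{-6},K^2]$. By Lemma 1, $|u_i|,|v_i|\le\sqrt{qn}\,K^{4}K^{-6}\le1/K$. □

We say that $U$ is *uniform given* a subspace $V$ if it is uniformly distributed among the orthogonal matrices with a prescribed restriction $U^T|_V$. For a randomly rotated problem, $U$ is uniform given $\mathbb Re$.

Let $p_k$ be the coefficient of $u^k$ in $\prod_i(\lambda_i+(1-\lambda_i)u)$, and let $\sigma_l$ be the $l$th elementary symmetric polynomial. For a fixed vector $d>0$ put
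$$J(U)=\det(I-H+HD),\qquad \bar J=\sum_{k=0}^n\frac{p_k\,\sigma_{n-k}(d)}{\binom nk}.$$

**Lemma 3.** *If $K^{-5}\le d_i\le K^5$, $\dim V\le5$, and $U$ is uniform given $V$, then*
$$K^{-C}\bar J\le\mathbb EJ\le(\mathbb EJ^2)^{1/2}\le K^C\bar J.$$

*Proof.* First let $U$ be Haar distributed on the whole orthogonal group. By the Cauchy–Binet formula,
$$J=\sum_{|E|=|E'|}\ \prod_{i\notin E}(1-\lambda_i)\prod_{i\in E}\lambda_i\prod_{i\in E'}d_i\ \det(U_{E'E})^2 .$$
Let $G$ be an $n\times l$ standard Gaussian matrix and $G_1$ its first $l$ rows. A squared minor of order $l$ is distributed as $\det(G_1^TG_1)/\det(G^TG)$, and this ratio is independent of $G^TG$. Each determinant is distributed as a product of independent chi-squared variables. So the squared minor has mean $1/\binom nl$, and its second moment is at most $\prod_{i\le l}\frac{i+2}i\le(n+2)^2$ times its squared mean. Thus $\mathbb EJ=\bar J$, and Minkowski's inequality gives $(\mathbb EJ^2)^{1/2}\le(n+2)\bar J$.

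Now let $U_0$ have the prescribed restriction and put $V_0=U_0^TV$. Choose a product $T$ of at most five reflections, depending only on $U|_{V_0}$, such that $TU=U_0$ on $V_0$. Then $TU$ is uniform given $V$.

We have $J(U)=\det(I-\Lambda+\Lambda^{1/2}U^TDU\Lambda^{1/2})$. This matrix has spectrum in $[K^{-5},K^5]$, and replacing $U$ by $TU$ changes it by a matrix of rank at most ten. Hence $K^{-100}\le J(TU)/J(U)\le K^{100}$. □

For $\eta\in\mathbb R$ define
$$a_i(\eta)=\frac1{1+d_i\exp\eta},\qquad S(\eta)=\sum_ia_i(\eta),\qquad N(\eta)=-S'(\eta)=\sum_ia_i(1-a_i).$$
Let $P_\eta(k)$ be the probability of $k$ successes in independent trials with success probabilities $a_i(\eta)$. With $\gamma=\exp(-\eta)$,

$$\sigma_{n-k}(d)\,\gamma^k=P_\eta(k)\det(D+\gamma I). \tag{6}$$

Suppose $H\ne0,I$. The convex function $\Theta(\eta)=\max_k\{\log(p_k/\binom nk)+k\eta\}$ has smallest slope below $n$ and largest slope above $0$, while $S$ decreases strictly from $n$ to $0$. So there is a unique $\eta_0=\eta_0(d)$ such that $S(\eta_0)$ is a subgradient of $\Theta$ at $\eta_0$.

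**Lemma 4.** *The number $\eta_0$ is 1-Lipschitz in $\log d$ for the maximum norm. There is an integer $k=k(d)$ with $|k-S(\eta_0)|<1$ such that, for every $\gamma>0$ and $\gamma'=\gamma\frac{n-k+1}{k+1}$,*
$$\bar J\le(n+3)^2\,\sigma_{n-k}(d)\,\gamma^k\det B,\qquad B:=\frac{I-\Lambda+\gamma'\Lambda}{\gamma+\gamma'} .$$

*Proof.* If $\log d$ changes by at most $h$, the new function $S$ lies between $S(\cdot+h)$ and $S(\cdot-h)$. This proves the first claim.

Let $k$ be a mode of $P_{\eta_0}$. By Darroch's theorem [5], it differs from the mean $S(\eta_0)$ by less than one. The subdifferential of $\Theta$ at $\eta_0$ has integer endpoints, so it contains $k$. The sequence $p_l/\binom nl$ is log-concave by Newton's inequalities, so $k$ attains the maximum defining $\Theta(\eta_0)$. By (6), $k$ also maximizes $\sigma_{n-l}(d)\exp(-l\eta_0)$. Hence $k$ indexes a largest term of $\bar J$.

Next, $p_k\gamma'^{\,n-k}\le\det(I-\Lambda+\gamma'\Lambda)$. With $\theta=\frac{k+1}{n+2}=\frac\gamma{\gamma+\gamma'}$ we also have
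$$\binom nk\theta^k(1-\theta)^{n-k}\ge\binom{n+2}{k+1}\theta^{k+1}(1-\theta)^{n-k+1}\ge\frac1{n+3},$$
because the middle expression is the largest probability of a binomial law. Combining these estimates proves the lemma. □

**Lemma 5** (Browder [4]). *Let $\mathcal K\subset\mathbb R^2$ be a closed square and let $\mathcal R:[0,L]\times\mathcal K\to\mathcal K$ be continuous. Then $\{(t,u):\mathcal R(t,u)=u\}$ has a connected subset meeting both $t=0$ and $t=L$.*

## 4. Distribution of the centers and their tangents

In this section and the next we assume $n\ge L^3$ and $H\ne0,I$. The other cases are treated directly in Section 6.

To work with densities we add a small noise, which appears only in the analysis. Let $f,f'$ be independent of each other and of $U$, with density $\varphi(f)\propto\exp(-\|f\|/\nu)$, where $\nu=K^{-c_1}$. Then $\varphi\le\nu^{-n}$ and $\Pr(\|f\|>4n\nu)\le\exp(-n)$. By Lemma 2(b), we can fix the absolute constant $c_1\ge30$ so that changes of size $4n\nu$ in $\pi,f,f'$ alter the five vectors listed there by at most $1/K$.

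**Lemma 6.** *Let $U$ be uniform given $V$, with $\dim V\le3$. Let $Y(X)=(Y_i(X_i))_i$, where each $Y_i$ is a fixed smooth function on an open interval with $d_i:=-Y_i'>0$. Let $\Omega$ be the set where $K^{-5}\le d_i\le K^5$ and $\|X\|,\|Y\|\le K^{20}$. Let $1\le r\le n$, and let $\mathcal B$ be a set of directions of normalized spherical measure at most $K^{-r}$.*

*With probability at least $1-K^{C-r}$, where $C$ does not depend on $r$, the following holds. If*
$$F(X):=(I-H)X-HY(X)=f$$
*has a solution in $\Omega$, then there are $\eta\in\mathbb R$ and $\ell\in V$ such that $Y-\exp(-\eta)X-\ell$ is nonzero, its direction is not in $\mathcal B$, and*

$$|S(\eta)-S(\eta_0)|\le\tfrac12N(\eta)+6rL. \tag{7}$$

*Proof.* By (1), $F$ is injective. So the solution has the subprobability density $\mathbb E_U[\varphi(F(X))J(U)]$. A superscript $\perp$ denotes projection onto $V^\perp$.

*Step 1: degenerate solutions.* On $\Omega$ the density is at most $\nu^{-n}K^{5n}$. For $\theta\in[0,1]$, the map $X\mapsto\theta Y-(1-\theta)X$ is injective, and its Jacobian is at least $K^{-5n}$ in absolute value. Hence
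$$\Pr\big(X\in\Omega,\ \|\theta Y^\perp-(1-\theta)X^\perp\|\le2K^{-c_2}\big)\le\nu^{-n}K^{10n}(2K^{20})^3(4K^{-c_2})^{n-3}.$$
Take a large absolute constant $c_2$ and a union bound over a grid of $\theta$ of mesh $K^{-c_2-21}$. At a cost of $K^{-n}$ in probability, we may restrict to those $X$ for which $\|\theta Y^\perp-(1-\theta)X^\perp\|\ge K^{-c_2}$ for all $\theta\in[0,1]$.

*Step 2: the density at a fixed $X$.* Take $k=k(d)$ and the ratio $\gamma'/\gamma$ from Lemma 4. Choose $\gamma>0$ so that
$$h=Y^\perp-\gamma X^\perp\quad\text{and}\quad h'=Y^\perp+\gamma'X^\perp$$
are orthogonal. This is a quadratic equation in $\gamma$ with one positive root. By Step 1, $\gamma$ and $\|h\|$ lie in $[K^{-C},K^C]$, and so $\|B\|\le K^C$.

Put $W=V+\mathbb Rh'$ and $w=\dim W$, so that $h\perp W$. Since
$$X^\perp=\frac{h'-h}{\gamma+\gamma'},\qquad Y^\perp=\frac{\gamma h'+\gamma'h}{\gamma+\gamma'},$$
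we have $U^TF(X)=u_0-BU^Th$, where $u_0$ depends on $U$ only through $U^T|_W$. Given this restriction, $U^Th$ is uniform on the sphere of radius $\|h\|$ in $(U^TW)^\perp$.

Thicken this sphere by $K^{-C}$ radially and in the $w$ remaining directions. The resulting set has volume at least $K^{-C}|\mathbb S^{n-1}|\,\|h\|^n$. If the thickness is small enough, $\varphi(u_0-Bu)$ changes by a bounded factor when $u$ is projected back to the sphere. Since $\int\varphi(u_0-Bu)\,du=1/\det B$, it follows that
$$\mathbb E\,\varphi(F(X))\le\frac{K^C}{|\mathbb S^{n-1}|\,\|h\|^n\det B}.$$

The value $\varphi(F(X))$ is determined by $U^T|_{W+\mathbb Rh}$. Given that restriction, $\mathbb EJ\le K^C\bar J$ by Lemma 3. Lemma 4 now bounds the density at $X$ by

$$K^C\frac{\sigma_{n-k}(d)\,\gamma^k}{|\mathbb S^{n-1}|\,\|h\|^n}. \tag{8}$$

*Step 3: integration.* Write $h=Y-\gamma X-\ell$ with $\ell\in V$. Round $(-\log\gamma,\ell)$ to a point $(\eta,\hat\ell)$ of a fixed grid of $K^C$ points, and put $\hat\gamma=\exp(-\eta)$ and $\hat h=Y-\hat\gamma X-\hat\ell$. The grid can be taken so fine that $\gamma^k$ and $\|h\|^n$ change by factors of at most two. By (6), the bound (8) is then at most
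$$K^CP_\eta(k)\frac{\det(D+\hat\gamma I)}{|\mathbb S^{n-1}|\,\|\hat h\|^n}.$$

For a fixed grid point, $X\mapsto\hat h$ is injective with absolute Jacobian $\det(D+\hat\gamma I)$. Moreover $1/(|\mathbb S^{n-1}|\,\|\hat h\|^n)$ has integral $O(L)$ over $K^{-C}\le\|\hat h\|\le K^C$. The directions in $\mathcal B$ contribute a fraction at most $K^{-r}$ of this integral.

If (7) fails, then $|S(\eta)-k|\ge\frac12N(\eta)+5rL$, and Bernstein's inequality gives $P_\eta(k)\le2K^{-r}$. Summing both contributions over the grid finishes the proof. □

Put $j=2L^{14}$. Call $\eta$ *admissible* if either $|\eta-\eta_0|\le1$, or fewer than $j/2$ of the $\xi_i$ lie within $6\log L$ of the segment between $\eta_0$ and $\eta$. Let $\Gamma$ be the standard Gaussian measure on $\mathbb R$, and let $\mathcal N$ be a $\nu$-net of $\mathcal P$ with at most $K^C$ points.

**Lemma 7.** *For a randomly rotated problem, the following holds with probability at least $1-1/K$. We have $\|f\|,\|f'\|\le4n\nu$. For every $\pi\in\mathcal N$ and each choice of $\partial$, the solution of (2), (3), (5) satisfies*

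$$\gamma_1x-z\in\tau_1g+\mathbb Re,\qquad \phi:=Y-\gamma_2X=b_0e+b_1z+b_2x+\tau_2g' \tag{9}$$

*for some reals $b_0,b_1,b_2$, some $\tau_1,\tau_2>0$, and $\gamma_l=\exp(-\eta_l)$ with $\eta_1,\eta_2$ admissible. The vectors $g,g'$ have these properties:*

- (G1) $\|g\|_\infty,\|g'\|_\infty\le C\sqrt L$.
- (G2) *Every interval $E$ contains between $\frac12n\Gamma(E)-CL$ and $2n\Gamma(E)+CL$ of the $g_i$.*
- (G3) *If $E$ is a set of at least $L^2$ indices that are consecutive in the order of the $x_i$, then $\|(g'+\ell)_E\|\ge\frac12\sqrt{|E|}$ for all $\ell\in\operatorname{span}(e,x,z)$.*

*Proof.* Fix $\pi$, $\partial$ and a large absolute constant $r$. For fixed $x$, a standard Gaussian vector has these properties with probability at least $1-K^{-r}$. For (G2), use Chernoff bounds on the $O(n^2)$ intervals between $n$-quantiles of $\Gamma$. For (G3), use the lower tail of a chi-squared variable with at least $|E|-3$ degrees of freedom. In each application of Lemma 6, let $\mathcal B$ consist of the directions having no multiple with the required properties.

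Apply Lemma 6 first to $(x-e,\,Z_\pi(x)-e)$ with $V=\mathbb Re$. This gives the first relation in (9).

Next, $(x,U)$ has joint density $\varphi(F)J$, where $F$ is the left side of (2). For fixed $x$, the factor $\varphi(F)$ depends only on $U^T|_V$ with $V=\operatorname{span}(e,x,z)$. Condition on $x$ and on this restriction. Then $U$ has density $J/\mathbb EJ$ with respect to the law that is uniform given $V$.

Under that uniform law, Lemma 6 applies to the linear equations (5), which have the same $d$, and fails with probability at most $K^{C-r}$. By Cauchy–Schwarz and Lemma 3, it fails under the true conditional law with probability at most $K^{C-r/2}$. For large $r$, a union bound covers all $\pi\in\mathcal N$ and all three choices of $\partial$.

It remains to derive admissibility from (7). Let $|\eta-\eta_0|>1$. Since $|(\log N)'|\le1$, we have $|S(\eta)-S(\eta_0)|\ge0.6N(\eta)$. Then (7) gives $|S(\eta)-S(\eta_0)|\le CL$. Each $\xi_i$ within $6\log L$ of the segment contributes at least $L^{-12}/C$ to this difference, because $|\log d_i+\xi_i|\le6\log L$. So there are at most $CL^{13}<j/2$ such indices. □

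## 5. Bounds for the velocity of the centers

Put $R=5\log L$. By *mirror image* we mean the exchange of $(x,\alpha,X)$ with $(z,\beta,Y)$, together with a change of sign of $\xi,\eta_0,\eta_1,\eta_2$. The conclusions of Lemma 7 are invariant under this exchange.

We call the window *adapted* to $(x,z)$ if the following conditions and their mirror images hold.

- (A1) If some $\log x_i>\alpha$, then at least $j$ indices satisfy $\xi_i\ge\eta_0+R$, $\log x_i\le\alpha-L^{-2}$ and $\log z_i\le\beta$.
- (A2) At most $j$ indices satisfy $\xi_i\ge\eta_0+R+3$ and $\log x_i<\alpha-3L^{-2}$.

**Lemma 8.** *Suppose that the conclusions of Lemma 7 hold at $\pi$ and that the window is adapted. Then $|X_i|/x_i\lesssim1$ and $|Y_i|/z_i\lesssim1$ for all $i$.*

*Proof.* Let $M$ be the number of points $(x_i,z_i)$ in the window. Let $I_0$ be the interval of abscissas in $[\min x_i,\max x_i]$ that belong to the window. Define
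$$\omega(u)=\gamma_1u-Z_\pi(u),\qquad \varrho(u)=\gamma_2u+Z_\pi(u).$$
By (9), $g_i$ is an increasing affine function of $\omega(x_i)$. We use this increasing correspondence to measure arcs of the curve on the scale of $g$.

By (5), $|Y_i+d_iX_i|\le qz_i$. Also $(d_i+\gamma_2)X_i=(Y_i+d_iX_i)-\phi_i$ and $(d_i+\gamma_2)x_i\ge\varrho(x_i)/q$. It therefore suffices to prove

$$|\phi_i|\lesssim\varrho(x_i)\quad\text{for all }i. \tag{10}$$

We will use one consequence of (G1) and (G2). Let $E\subset E'\subset[\min g_i,\max g_i]$ be intervals containing $n_E\ge L^2$ and $n_{E'}$ of the $g_i$. Then their lengths satisfy

$$|E'|\le CL\,\frac{n_{E'}}{n_E}\,|E|. \tag{11}$$

If $|E|\ge L^{-1/2}$, this follows from (G1). Otherwise take an interval between $E$ and $E'$ of length $\min\{|E'|,L^{-1/2}\}\ge|E'|/(CL)$. The Gaussian density varies by a bounded factor on it, and (G2) gives (11).

*Step 1: the ends of the window.* Put $u_+=\exp\alpha$, and suppose that some $x_i>u_+$. Among $j$ points given by (A1), take the $j/2$ with the largest abscissas, and let $u_*$ be the smallest of these abscissas.

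For every admissible $\eta$, these points have $\xi_i\ge\eta+R-1$. This is clear if $\eta\le\eta_0+1$. Otherwise it holds because fewer than $j/2$ of the $\xi_i$ lie in $[\eta_0,\eta+R]$. Hence

$$Z_\pi(u)\le L^{-4}\gamma_l\,u\qquad(u\ge u_*,\ l=1,2). \tag{12}$$

The arc $\alpha-L^{-2}\le\log u\le\alpha$ lies in $I_0$, and its $\omega$-length is at least $\frac12L^{-2}\gamma_1u_+$. By (12), the adjacent arc $\alpha\le\log u\le\alpha+L^{-4}$ has $\omega$-length at most $3L^{-4}\gamma_1u_+$.

On the scale of $g$, the first arc has length at most $C\sqrt L$, so the second has length at most $L^{-1/2}$. Its Gaussian measure is therefore at most $C$ times that of the first. By (G2) it contains at most $CM$ points.

The mirror argument treats the other end. All further points outside the window have $x_iz_i\le\mu/n$. Thus $x^Tz\le C\mu M$.

By (1) and the choice of $\nu$, $X^TY\ge-1/K\ge-\mu$. Apply Lemma 1 to (5) with $w=xz$. Since $|\phi_i|/\varrho(x_i)\le|X_i|/x_i+|Y_i|/z_i$, we get

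$$\sum_{x_i\in I_0}\frac{\phi_i^2}{\varrho(x_i)^2}\lesssim M. \tag{13}$$

*Step 2: if $M>8j$, then $\max I_0\lesssim\min I_0$.* By (A2) and its mirror image, at least $M/4$ points lie on one of three subarcs of $I_0$, given respectively by
$$\log x\ge\alpha-3L^{-2},\qquad \log z\ge\beta-3L^{-2},\qquad |\xi-\eta_0|\le R+3.$$
By (11), the $\omega$-length of $I_0$ is at most $CL$ times that of this subarc.

On the window, $d\omega/d\log u=\gamma_1u+\mu/u$, and the logarithm of this function is 1-Lipschitz in $\log u$. In the first two cases, the $\omega$-length of $I_0$ is thus at most $CL^{-1}(\gamma_1u+\mu/u)$ for a point $u$ of the subarc. Then $I_0$ has logarithmic length at most two.

In the third case, admissibility forces $|\eta_1-\eta_0|\le1$. On the window $\omega=2\sqrt{\gamma_1\mu}\,\sinh\frac{\xi-\eta_1}2$. So $|\omega|\lesssim\sqrt{\gamma_1\mu}$ on the subarc, and hence on $I_0$. All of $I_0$ is then within a factor $L^C$ of $\sqrt{\mu/\gamma_1}$.

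*Step 3: interpolation.* Let $I\subset I_0$ be an interval containing $M'\ge j/2$ points, with $M\lesssim M'$. Suppose that $\omega'(u)=\gamma_1+\mu/u^2$ varies by a factor at most $L^C$ on $I$. Put
$$\bar u=\max I,\qquad \bar\varrho=\max_I\varrho,\qquad p(u)=b_2u^2+b_0u+b_1\mu .$$
On the window, $\phi_i=p(x_i)/x_i+\tau_2g_i'$. We claim that

$$\tau_2\lesssim\bar\varrho,\qquad \max_I|p|\lesssim\bar u\bar\varrho. \tag{14}$$

The first bound follows from (G3) and (13). For the second, split the $M'$ points into five consecutive groups of nearly equal size. By (11) and the assumption on $\omega'$, the second and fourth groups each span a length at least $L^{-C}|I|$.

By (13), each of the other three groups contains a point with $|\phi_i|\lesssim\bar\varrho$. At these points $|p(x_i)|\lesssim\bar u\bar\varrho$, by (G1). Lagrange interpolation at the three points proves (14).

*Step 4: proof of (10).* For a point in the window, (10) follows from (13) if $M\le8j$. If $M>8j$, it follows from Step 2 and (14) with $I=I_0$.

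Now let $x_i>u_+$. Use (14) with $I=[u_*,u_+]$ if $M\le8j$, and with $I=I_0$ otherwise. By (12) and Step 2, the hypotheses of Step 3 hold and $\bar\varrho\lesssim\gamma_2u_+$. In both cases $\bar u=u_+$ and $|I|\ge\frac12L^{-2}u_+$. So (14) also bounds the coefficients of $p$:
$$|b_0|+|b_1|\frac\mu{u_+}+|b_2|u_++\tau_2\lesssim\gamma_2u_+ .$$
Since $z_i\le\mu/u_+$, formula (9) gives $|\phi_i|\lesssim\gamma_2x_i\le\varrho(x_i)$. The points with $\log z_i>\beta$ are the mirror case. □

We next locate adapted windows. At the $\pi$-center, let $\mathsf X$ be the piecewise linear function whose value at $l=1,\dots,n$ is the $l$th smallest $\log x_i$, extended as a constant beyond $n$. Define $\mathsf Z$ in the same way from $z$. With $[u]=\min\{1,\max\{0,u\}\}$, put
$$\iota=\sum_i[\eta_0+R+2-\xi_i],\qquad \iota'=\sum_i[\xi_i-\eta_0+R+2],$$
$$\mathcal R(\pi)=\big(\mathsf X(\iota+j)+2L^{-2},\ \mathsf Z(\iota'+j)+2L^{-2}\big).$$
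By Lemmas 2 and 4, $\mathcal R$ is a continuous map from $\mathcal P$ to $[-4L,4L]^2$. Call $\pi=(t,\alpha,\beta)$ *self-consistent* if $\mathcal R(\pi)=(\alpha,\beta)$.

**Proposition 1.** *There is an absolute integer $c_3\ge14$ such that the following holds with probability at least $1-1/K$. If $\bar\pi$ is self-consistent, $\pi\in\mathcal P$, and $\|\pi-\bar\pi\|_\infty\le L^{-c_3-15}$, then the $\pi$-center satisfies*

$$|\partial\log x_i|,\ |\partial\log z_i|\le L^{c_3}\qquad\text{for all }i\text{ and all three choices of }\partial. \tag{15}$$

*Proof.* Bars denote values at the $\bar\pi$-center. Consider parameters, and points on their curve, for which $\alpha,\beta,\log x_i,\log z_i,\log d_i$ are all within $\frac12L^{-2}$ of the barred values. We first show that this window is adapted. By Lemma 4, each $\xi_i-\eta_0$ differs from its barred value by less than one.

If some $\log x_i>\alpha$, then $\log\bar x_i>\bar{\mathsf X}(\bar\iota+j)$, so $\bar\iota+j<n$. The $j$ indices whose ranks in $\bar x$ lie in $(\bar\iota,\bar\iota+j]$ have $\bar\xi_i>\bar\eta_0+R+1$ and $\log\bar x_i\le\bar\alpha-2L^{-2}$. Their ranks in $\bar z$ are at most $\bar\iota'$, so $\log\bar z_i\le\bar\beta-2L^{-2}$. This gives (A1).

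An index counted in (A2) has rank in $\bar x$ strictly between $\bar\iota$ and $\bar\iota+j$, which gives (A2). The mirror conditions follow in the same way.

Now assume the event of Lemma 7, and move along the segment from $\bar\pi$ to $\pi$. As long as the logarithms of the center stay within $L^{-13}$ of their barred values, $\log d$ stays within $CL^{-4}$ of $\log\bar d$. At the nearest point of $\mathcal N$, the window is then adapted to the perturbed solution. Lemma 8 and the choice of $\nu$ give (15) at the current point, for a suitable $c_3$.

Under (15), the logarithms move by at most $3L^{-15}$ along the whole segment. By continuity they never leave the stated range. □

## 6. Algorithm and complexity analysis

The algorithm never computes $\eta_0$ or $\mathcal R$. It searches a grid in $\mathcal P$, moving between neighbors with the following corrector. As in [8], recentering is treated as a fixed-point problem with one frozen matrix.

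Given a strictly feasible triple and a target $\pi$, compute $s,s'$ for this target and put
$$T(u,v)=\rho_\pi\big(x(e+u),z(e+v)\big)-su-s'v .$$
Start with $u=v=0$ and repeat the following $12L$ times:

1. Clip the entries of $u,v$ to $[-L^{-13},L^{-13}]$.
2. Solve (4) with $\zeta=-T(u,v)$.
3. Set $u=\Delta x/x$ and $v=\Delta z/z$.

The result is $(x+\Delta x,y+\Delta y,z+\Delta z)$, taken from the last solve. It satisfies the equality constraints. It is *accepted* if its $x$ and $z$ parts are positive and $\|\rho_\pi\|_\infty\le K^{-6}$.

**Lemma 9.** *Suppose that the input is an accepted point for $\pi'$, and that the logarithms of the $\pi$-center and the $\pi'$-center differ by at most $L^{-15}$ in each entry. Then the result is accepted for $\pi$.*

*Proof.* By Lemma 2(c), the relative displacement $(u^*,v^*)$ from the input to the $\pi$-center lies in the clipping box. It is therefore a fixed point of the iteration.

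On that box, each component of $T$ is $CL^9L^{-13}$-Lipschitz in $(u_i,v_i)$. Lemma 1 with $w=xz$ shows that one repetition contracts the norm $(\sum w_i(u_i^2+v_i^2))^{1/2}$ by a factor $C\sqrt q\,L^{-4}\le\frac12$.

By Lemma 2(a), the final error in each entry is at most $2^{-12L}K$. The result is thus positive, and its residual is at most $4q\,2^{-12L}K\le K^{-6}$. □

---

**Primal-dual algorithm**

**Input:** an accuracy $\varepsilon$; a failure probability $\delta$; the starting triple $(e,y^0,e)$.

**begin**

1. Let $\mathcal G$ be the cubic grid in $\mathcal P$ with mesh $L^{-c_3-15}$.
2. Store the starting triple at every vertex with $t=0$, and put these vertices in a queue.
3. **while** the queue is not empty **do**
   - remove a vertex $\pi'$ from the queue;
   - if $\pi'$ has $t=L$, **return** its triple;
   - for each neighbor $\pi$ with no stored triple, run the corrector from the triple of $\pi'$; if the result is accepted, store it at $\pi$ and put $\pi$ in the queue.
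4. Report failure.

**end**

---

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $(A,Q,b,c)$ be any data satisfying (PSD), (CS) and (FR), and let $\varepsilon,\delta\in(0,\frac12]$. On every rotation of the problem, the algorithm stops after solving*
$$O\Big(\log^{c_0}\frac n{\varepsilon\delta}\Big)$$
*systems (4), with $O(n)$ further operations per system. For all rotations outside a set of Haar measure at most $\delta$, it returns an $\varepsilon$-solution. The implied constants are absolute.*

*Proof.* The grid has $O(L^{3c_3+48})$ vertices. Each is removed from the queue at most once and causes at most $72L$ solves. This proves the complexity bound. By Lemma 2(a), a returned triple has $x^Tz\le2n^3/K\le\varepsilon$.

It remains to show that the search reaches $t=L$. If $H=0$ or $H=I$, then $x$ or $z$ is constant, and (5) gives (15) on all of $\mathcal P$. If $n<L^3$, note that the products $x_iz_i$ at a center differ by factors of at most $n^2$. Lemma 1 then bounds the derivatives in (15) by $(qn)^{3/2}\le L^{14}$ everywhere. In both cases Lemma 9 applies to every edge, and the search succeeds.

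Otherwise, assume the event of Proposition 1, which fails with probability at most $1/K\le\delta$. By Lemma 5, there is a connected set of self-consistent parameters meeting $t=0$ and $t=L$. The closed grid cubes that meet this set have a connected union. Their vertices and edges therefore form a connected subgraph of $\mathcal G$ joining $t=0$ to $t=L$.

Every point of such an edge is within $L^{-c_3-15}$ of a self-consistent parameter, so (15) holds along the edge. The logarithms of the centers at its two ends thus differ by at most $L^{-15}$. By Lemma 9, the corrector succeeds on that edge from any accepted point. Hence the search reaches $t=L$. □

**Corollary 1.** *Take $\delta=1/(2n)$. Alternate the solves of the algorithm with those of the short-step method of [13], and stop when either has an $\varepsilon$-solution. Every problem satisfying (PSD), (CS) and (FR) is then solved with $O(\sqrt n\log\frac n\varepsilon)$ Newton systems. For every rotation-invariant distribution on such problems, the expected number is $O(\log^{c_0}\frac n\varepsilon)$.*

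*Proof.* From a centered start with $\mu=1$, the short-step method needs $O(\sqrt n\log\frac n\varepsilon)$ steps, and alternation at most doubles this count. An invariant distribution is unchanged by an independent random rotation, so Theorem 1 applies conditionally on the data. The exceptional rotations add $O(n^{-1/2}\log\frac n\varepsilon)$ to the expectation. □

For example, let $A$ be a standard Gaussian matrix with any $m\le n$. Let $Q$ be an independent positive semidefinite matrix with Haar eigenvectors and arbitrary eigenvalues, and put $b=Ae$, $c=e-Qe$. Corollary 1 covers all these models with the same constants.

## 7. Conclusion

For every centered convex QP, the factor $n^{\frac{q+1}{2q}}$ of [10] and the factor $\sqrt n$ of the best general bound can be replaced by a polylogarithm on all but a small fraction of the rotations about the starting point. No assumption on $m$ or on conditioning is needed.

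The result does not improve the worst case, and it uses a different algorithm from that of [10]. The exponent $c_0$ is large and has not been optimized, so the method is of theoretical interest. It remains open whether a direct rule for moving the window can replace the grid search, and whether a similar bound holds under small random perturbations of the data.
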